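# Average-Reward Decentralized Markov Decision Processes: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planning for independent agents who share a long-run average reward is a basic problem of decentralized control. Petrik and Zilberstein showed that, for two agents with aperiodic dynamics, finding an optimal Markov policy is NP-complete and some optimal Markov policy is deterministic. We give a short proof of both results, including the multichain case. A single formula, expressing the gain as the limit of a ratio of determinants, yields both efficient policy evaluation and the optimality of deterministic policies. Hardness follows from a vertex cover reduction in which actions have no effect on transitions.

## 1 Introduction

Decentralized Markov decision processes (DEC-MDPs) model teams whose members must act on private information. In an important special case, each agent observes and controls its own process, and only the reward couples the agents [Becker *et al.*, 2004]. When such a team operates indefinitely, a natural objective is the reward per step, or *gain*.

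Petrik and Zilberstein [2007] proved that maximizing the gain over Markov policies is NP-complete. Their proof of membership in NP builds a quadratic program from the dual linear programs of two multichain MDPs. It recovers a policy separately on recurrent and transient states, and then applies the single-agent theorem on deterministic optimal policies twice. Several steps are deferred to the theory in [Puterman, 2005]. Their hardness proof has one agent steer through the clauses of a 3-SAT formula.

The proof given here uses no theorem about MDPs. It needs no mathematical program, optimality equation, best-response argument, or classification of states. The idea is to discount each agent's process *separately*. Aperiodicity ensures that the gain is still recovered in the limit. Cramer's rule then gives a ratio whose numerator and denominator are affine in each local decision, so one averaging step removes the randomization of both agents. The same ratio lets us compute the gain.

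The individual tools have precedents. Letting the discount factor tend to one over finitely many policies goes back to Blackwell [1962]. The determinant formula for discounted state-action frequencies appears in [Müller and Montúfar, 2022], where it gives deterministic optimal policies for a single discounted agent. Our averaging identity is the one used for zero-sum stochastic games in [Attia and Oliu-Barton, 2019, Lemma 3.2]. It does not apply directly to a team's joint chain, where one local decision affects many rows, and this is why we discount separately. One-shot team decisions are a known source of NP-hardness [Papadimitriou and Tsitsiklis, 1982; Tsitsiklis and Athans, 1985], used for finite-horizon DEC-MDPs in [Goldman and Zilberstein, 2004]. Our reduction follows that idea. We prove everything we need from these works.

The contribution of this paper is the simplified proof. Section 2 defines the model. Section 3 derives the gain formula and the complexity result, and Section 4 shows that deterministic policies suffice. Section 5 illustrates the formula on a small multichain problem.

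## 2 Average Reward DEC-MDPs

This section fixes the model and the computational problem, following [Petrik and Zilberstein, 2007].

**Definition 2.1.** A DEC$_2$-MDP consists of:

- finite sets of states $S_i$ and actions $A_i$ for each agent $i=1,2$;
- local transition probabilities $P_i(s'\mid s,a)$;
- initial distributions $\alpha_i$ on $S_i$; and
- a joint reward $R(s_1,a_1,s_2,a_2)$.

The initial states are independent, and joint transition probabilities are products of local ones. A fixed initial state is the case in which each $\alpha_i$ is a point mass. We regard $R$ as a matrix with rows indexed by $S_1\times A_1$ and columns by $S_2\times A_2$.

A *Markov*, or stationary, policy $\pi=(\pi_1,\pi_2)$ has agent $i$ choose action $a$ in local state $s$ with probability $\pi_i(a\mid s)$, using private randomness. It is *deterministic* if all these probabilities are 0 or 1. The two agents then follow independent Markov chains with transition matrices

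$$P_{\pi_i}(s,s')=\sum_{a\in A_i}\pi_i(a\mid s)\,P_i(s'\mid s,a).$$

The DEC$_2$-MDP is *aperiodic* if the powers $P_{\pi_i}^t$ converge as $t\to\infty$, for both agents and every Markov policy. As in the original theorem, this is assumed of every instance. The chains may have transient states and any number of recurrent classes.

**Definition 2.2.** Let $X_t$ and $Y_t$ be the agents' state-action pairs at time $t$ under $\pi$. The *gain* of $\pi$ is

$$g(\pi)=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbf E\,[R(X_t,Y_t)].$$

In its decision form, the optimal policy problem asks whether some Markov policy has gain at least $\theta$. The input lists the probabilities, the rewards and $\theta$ as rational numbers in binary.

We use two standard facts from complexity theory. Determinants and solutions of linear systems over the rationals are computable in polynomial time [Edmonds, 1967]. It is NP-complete to decide, given a simple graph and an integer $k$, whether there is a *vertex cover* (a set of vertices meeting every edge) of size at most $k$ [Karp, 1972].

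## 3 Basic Properties

In this section we derive a formula for the gain, use it to evaluate policies, and determine the complexity of optimizing them.

Fix a Markov policy $\pi$ and let $z$ be a variable. For each agent, put $M_i=I-zP_{\pi_i}$ and define a vector $c_i$, indexed by $S_i\times A_i$, by

$$c_i(s,a)=\det\big(M_i\text{ with row }s\text{ replaced by }(1-z)\,\pi_i(a\mid s)\,\alpha_i^T\big).$$

These determinants give two polynomials in $z$:

$$U_\pi(z)=c_1^TRc_2,\qquad W_\pi(z)=\det M_1\,\det M_2. \tag{3.1}$$

**Theorem 3.1.** *For every Markov policy $\pi$, the polynomial $W_\pi$ is positive on $[0,1)$, and*

$$g(\pi)=\lim_{z\uparrow1}\frac{U_\pi(z)}{W_\pi(z)}.$$

*Proof.* The state-action distribution of agent $i$ at time $t$ is

$$x_{i,t}(s,a)=(\alpha_i^TP_{\pi_i}^t)(s)\,\pi_i(a\mid s).$$

By aperiodicity it converges to a vector $p_i$. By independence the expected reward at time $t$ is $x_{1,t}^TRx_{2,t}$. Hence $g(\pi)=p_1^TRp_2$.

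For $0\le z<1$, the matrix $M_i$ has the inverse $\sum_{t\ge0}z^tP_{\pi_i}^t$. Its determinant therefore never vanishes on $[0,1)$. It equals 1 at $z=0$, so it is positive throughout. Solving $y^TM_i=(1-z)\alpha_i^T$ by Cramer's rule, and multiplying $y(s)$ by $\pi_i(a\mid s)$, gives

$$\frac{c_i}{\det M_i}=\sum_{t\ge0}(1-z)z^t\,x_{i,t}.$$

The weights $(1-z)z^t$ sum to one, and the total weight of any fixed initial segment tends to zero as $z\uparrow1$. The right side thus tends to $p_i$, and $U_\pi/W_\pi$ tends to $p_1^TRp_2$. □

The limit can be read off from the coefficients.

**Theorem 3.2.** *The gain of a Markov policy with rational probabilities can be computed exactly in polynomial time.*

*Proof.* All matrix entries above have degree at most one in $z$, so $U_\pi$ and $W_\pi$ have degree at most $m=|S_1|+|S_2|$. Evaluate them at $z=0,\dots,m$ by computing the determinants, and interpolate to obtain their expansions in powers of $1-z$. Let $(1-z)^j$ be the lowest power occurring in $W_\pi$. No lower power occurs in $U_\pi$, since the limit in Theorem 3.1 is finite. The gain is therefore the ratio of the two coefficients of $(1-z)^j$. □

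We now turn to the main result. It uses Theorem 4.1, which is proved in the next section from Theorem 3.1 alone.

**Theorem 3.3.** *The optimal Markov policy problem for aperiodic DEC$_2$-MDPs is NP-complete. It remains so with two actions per agent, rewards in $\{0,-1\}$, and uniform transition probabilities.*

*Proof.* For membership in NP, guess a deterministic policy, compute its gain by Theorem 3.2, and compare it with $\theta$. By Theorem 4.1, some guess succeeds exactly when some Markov policy has gain at least $\theta$.

For hardness, take a simple graph $(V,E)$ with $n\ge1$ vertices, and let $\tau$ be the size of its smallest vertex cover. Set

$$S_1=S_2=V,\qquad A_1=A_2=\{0,1\},\qquad P_i(s'\mid s,a)=1/n,$$

with any fixed initial states. This process is aperiodic, and at every time $t\ge1$ the joint state is uniform on $V\times V$. Action 1 means "put this vertex in the cover." The reward is

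$$R(u,a,v,b)=\begin{cases}-1&\text{if }u=v\text{ and }a+b\ge1,\\-1&\text{if }\{u,v\}\in E\text{ and }a=b=0,\\ \phantom{-}0&\text{otherwise.}\end{cases}$$

A deterministic policy $d$ is specified by the sets $B_1,B_2\subseteq V$ on which the agents choose action 1. Its gain satisfies

$$-n^2g(d)=|B_1\cup B_2|+\big|\{(u,v):\{u,v\}\in E,\ u\notin B_1,\ v\notin B_2\}\big|. \tag{3.2}$$

Adding to $B_1\cup B_2$ one endpoint of each edge it misses produces a vertex cover. Each missed edge is counted in the last term of (3.2), so the right side is at least $\tau$. It equals $\tau$ when $B_1=B_2$ is a smallest cover.

By Theorem 4.1 the optimal gain is $-\tau/n^2$. The threshold $\theta=-k/n^2$ is thus attainable exactly when the graph has a vertex cover of size at most $k$. □

As usual, the result carries over to constructing a policy. Evaluating an optimal policy answers the decision problem. Conversely, the gains of deterministic policies are rationals of polynomial length, so with an NP oracle one can find the optimal gain by binary search and then fix an optimal policy one action at a time.

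## 4 Optimal DEC$_2$-MDP Policies

This section shows that randomization cannot increase the optimal gain. The reason is that a determinant with independent rows commutes with expectation.

**Theorem 4.1.** *In every aperiodic DEC$_2$-MDP, some deterministic policy maximizes the gain over all Markov policies.*

*Proof.* Fix a Markov policy $\pi$ and $z\in[0,1)$. Draw a deterministic policy $d$ by choosing the action $d_i(s)$ from $\pi_i(\cdot\mid s)$, independently for all agents $i$ and states $s$.

Consider $M_i$, or any of the matrices defining $c_i$. For each state $u$, row $u$ is an affine function of $\pi_i(\cdot\mid u)$ alone. When the matrix is formed from $d$, its rows are therefore independent, and their expectations are the rows formed from $\pi$. Each term in the expansion of a determinant takes one entry from each row. Hence the expected determinant under $d$ is the determinant under $\pi$. Since the two agents' draws are also independent, (3.1) gives

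$$\mathbf E\,[U_d(z)]=U_\pi(z),\qquad \mathbf E\,[W_d(z)]=W_\pi(z).$$

Let $\mu(z)$ be the maximum of $U_d(z)/W_d(z)$ over all deterministic policies. Since $W_d(z)>0$, we always have $U_d(z)\le\mu(z)W_d(z)$. Taking expectations and dividing by $W_\pi(z)>0$ yields

$$\frac{U_\pi(z)}{W_\pi(z)}\le\max_d\frac{U_d(z)}{W_d(z)}.$$

The maximum ranges over a finite set, so it commutes with the limit $z\uparrow1$. By Theorem 3.1, $g(\pi)\le\max_d g(d)$. □

## 5 Application

The proof is now complete. This section illustrates how it handles a problem whose recurrent classes depend on the policy.

Two devices share a channel, and both start idle. An idle device may wait or become permanently active. The reward is 1 when exactly one device is active, and 0 otherwise. Suppose device $i$, while idle, activates with probability $q_i$. With $\varepsilon=1-z$, the polynomials (3.1) are

$$U_\pi=\varepsilon^3z\,(q_1+q_2),\qquad W_\pi=\varepsilon^2(\varepsilon+zq_1)(\varepsilon+zq_2).$$

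Their ratio tends to 1 if exactly one $q_i$ is positive, and to 0 otherwise. The gain is thus discontinuous in the policy, although both polynomials are affine in each $q_i$. Theorem 4.1 compares policies before taking the limit, so such discontinuities need no special treatment.

## 6 Conclusion

We derived the NP-completeness of aperiodic average-reward DEC$_2$-MDPs, and the existence of deterministic optimal Markov policies, from one determinant formula and one counting identity. Aperiodicity enters only in Theorem 3.1, where it allows the agents to be discounted separately.

The proofs extend to any number of agents with an explicitly tabulated reward, by taking one determinant factor per agent in (3.1). Like the original theorem, they concern Markov policies, and make no claim about policies with longer memory.

## References

[Attia and Oliu-Barton, 2019] Luc Attia and Miquel Oliu-Barton. A formula for the value of a stochastic game. *Proceedings of the National Academy of Sciences*, 116, 2019. arXiv:1809.06102.

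[Becker *et al.*, 2004] Raphen Becker, Shlomo Zilberstein, Victor Lesser, and Claudia V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22:423–455, 2004.

[Blackwell, 1962] David Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726, 1962.

[Edmonds, 1967] Jack Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

[Goldman and Zilberstein, 2004] Claudia V. Goldman and Shlomo Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22:143–174, 2004.

[Karp, 1972] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[Müller and Montúfar, 2022] Johannes Müller and Guido Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *International Conference on Learning Representations*, 2022. arXiv:2110.07409.

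[Papadimitriou and Tsitsiklis, 1982] Christos H. Papadimitriou and John N. Tsitsiklis. On the complexity of designing distributed protocols. *Information and Control*, 53(3):211–218, 1982.

[Petrik and Zilberstein, 2007] Marek Petrik and Shlomo Zilberstein. Average-reward decentralized Markov decision processes. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2007.

[Puterman, 2005] Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 2005.

[Tsitsiklis and Athans, 1985] John N. Tsitsiklis and Michael Athans. On the complexity of decentralized decision making and detection problems. *IEEE Transactions on Automatic Control*, 30(5):440–446, 1985.
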